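# A path theorem in *W*-spaces of finite rank, and its sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be a compact Hausdorff space and let $f(x,y)$ be continuous in $y$, with all intersections of its upper level sets in $Y$ connected. Then $f$ turns $Y$ into a $W$-space. We prove that if $f$ has finite rank and separates the points of $Y$, then the ends of each segment are joined within it by a path along which every payoff $f(x,\cdot)$ is Hölder continuous of every exponent less than $1$. The exponent $1$ cannot be reached: for a certain bilinear function of rank five, two points are joined by no rectifiable path. As an application, the Kalai–Kleitman bound of order $d^{\log_2 n}$ for connected layer families of degree $d$ in $n$ variables is lowered to $d^{1+o(1)}$ for each fixed $n$.

*Mathematics Subject Classification:* 49J35, 54D05, 28A75, 52B05.
*Key words and phrases:* $W$-space, connected level sets, Hölder path, rectifiable path, connected layer family.

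## 1. Introduction

Convexity was removed from the minimax theorem in stages. Sion [13] assumed that the payoffs are quasiconcave along straight segments, and Wu [15] that they are quasiconcave along suitable paths. Stachó [14] replaced the paths by connected sets. Later König [7] and Joó [5] asked only that intersections of level sets be connected. Xu and Liu [16] showed that this hypothesis itself supplies a system of segments, that is, a $W$-space in the sense of Chang, Lee and Lee [2].

By construction these segments are merely connected. It is natural to ask how much of the geometry of a straight segment they retain. Do they contain paths, and do they contain paths on which the payoffs have bounded variation, as they do under the hypotheses of Sion and Wu? For a compact subset of $R^n$ which meets every coordinate *box* in a connected set, Menger's theorem [11], applied to the $\ell_1$ metric, gives monotone arcs. The minimax hypothesis concerns only upper *orthants*, and that argument does not apply.

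We answer both questions for compact $Y$ and continuous payoffs which separate points and span a finite-dimensional space. Every segment contains a path which is Hölder of all exponents below $1$ (Theorem 2.1). On the other hand, there may be no rectifiable path at all between two given points, even under all the hypotheses of the section theorem of [16] (Theorem 3.1).

The starting point is Claim 2 of [16]. The description of segments given there is, in the finite case, the connectivity axiom of the abstract polyhedra of Eisenbrand, Hähnle, Razborov and Rothvoß [4]. We borrow from [4] and [6] the use of distance layers and of links. For layers consisting of monomials of degree $d$ in $n$ variables, the arguments of Kalai and Kleitman [6] and of Larman [8] bound the number of layers by $n\,d^{\log_2 n}$ and $2^{d-1}n$, and Hähnle conjectured the bound $d(n-1)+1$; see [12]. Recent refinements for complexes and polyhedra are in [1] and [9], and a disproof of the polynomial Hirsch conjecture is reported in [3]. We need the case where $n$ is fixed and $d$ is large. There we know of no earlier bound whose exponent is independent of $n$, and we obtain the exponent $1+o(1)$ (Theorem 4.3).

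The following definitions are used throughout. The empty set counts as connected.

*Definition* (cf. [16]). Let $X$ be a nonempty set, $Y$ a Hausdorff space and $f:X\times Y\to R$. We say that $f$ satisfies condition (J) if every intersection of sets
$$B_c^x=\{y\in Y: f(x,y)\ge c\},\qquad x\in X,\ c\in R,$$
is connected. The *segment* with ends $u,v\in Y$ is
$$C_{\{u,v\}}=\bigcap\{B_c^x: u,v\in B_c^x\}.$$
The function $f$ has *finite rank* if the payoffs $f(x,\cdot)$ span a finite-dimensional space. It *separates points* if the payoffs separate the points of $Y$.

*Definition.* A map $[0,1]\to R^n$ is *almost Lipschitz* if it is Hölder continuous of every exponent $\alpha\in(0,1)$.

*Definition* (cf. [4]). A family of sets $(K_t)$, indexed by integers or reals, is a *layering* if $K_s\cap K_{s'}\subset K_t$ whenever $s\le t\le s'$.

## 2. A path theorem

We order $R^n$ coordinatewise and put ${\uparrow}a=\{z:z\ge a\}$ and ${\downarrow}a=\{z:z\le a\}$. We write $\|z\|$ for the maximum norm, $|z|$ for the sum of the coordinates of $z\ge0$, $\mathbf 1$ for $(1,\dots,1)$, and $\varepsilon_j$ for the unit vectors. The set of maximal points of $K$ is $\operatorname{Max}K$. The letter $C$ without a subscript denotes constants depending only on $n$.

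**Theorem 2.1.** *Let $Y$ be a compact Hausdorff space, and let $f:X\times Y\to R$ be continuous in $y$ and satisfy* (J). *Let $u,v\in Y$.*

(a) *Given $x_1,\dots,x_n\in X$, put $\Phi(y)=(f(x_1,y),\dots,f(x_n,y))$. Then $\Phi(C_{\{u,v\}})$ contains an almost Lipschitz path from $\Phi(u)$ to $\Phi(v)$.*

(b) *If $f$ has finite rank and separates points, then there is a path $\gamma$ from $u$ to $v$ in $C_{\{u,v\}}$ such that $f(x,\gamma(\cdot))$ is almost Lipschitz for every $x\in X$.*

Proof. Claims 1–3 establish a combinatorial estimate, and Claims 4–5 convert it into a path.

*Claim 1. For every integer $r\ge1$ there is a positive integer $\Lambda=\Lambda(r)\le\exp(C\sqrt{\log(r+1)})$ with the following property. Let $k\le n$, let $E_0\subset\dots\subset E_\Lambda$ be down-sets of $\{0,\dots,r\}^k$, and let $b\in E_0$. Then there are $\lambda<\Lambda$, $a\in E_\lambda$ and $m\in E_\Lambda$ such that*
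$$b\le a\le m,\qquad E_{\lambda+1}\cap{\uparrow}a\subset{\downarrow}m.$$

The case $k=0$ is trivial. Put
$$Q=e^{\sqrt{\log(r+1)}},\quad S=\lceil Qn\log(r+1)\rceil,\quad J=\lfloor n\sqrt{\log(r+1)}\rfloor+1,$$
and $\Lambda=2(S+1)(2n)^J$. Suppose that the conclusion fails.

For $a\in E_\mu$ let $e_j(a,\mu)$ be the largest $e$ with $a+e\varepsilon_j\in E_\mu$. This number is nonincreasing in $a$ and nondecreasing in $\mu$. Consider triples $(a,\lambda,\mu)$ with $b\le a\in E_\lambda$ and $\lambda\le\mu\le\Lambda$. The *length* of a triple is $\mu-\lambda+1$. Its *volume* is $\prod_j(1+e_j(a,\mu))$, which lies between $1$ and $(r+1)^n$.

Take a triple of length at least $2(S+1)$, and write $d_j=e_j(a,\lambda+1)$. If $d_j>(1+e_j(a,\mu))/Q$ for some $j$, replace the triple by $(a+d_j\varepsilon_j,\lambda+1,\mu)$. This multiplies the volume by less than $1-1/Q$, so it can be done at most $S$ times. Having lost at most half of the length, we may therefore assume that
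$$d_j\le(1+e_j(a,\mu))/Q\qquad\text{for all } j. \tag{2.1}$$

Put $a^j=a+d_1\varepsilon_1+\dots+d_j\varepsilon_j$. The point $a^k$ dominates $E_{\lambda+1}\cap{\uparrow}a$, so $a^k\notin E_\Lambda$ by our supposition. Let $\lambda_j$ be the least index in $[\lambda,\mu]$ with $a^j\in E_{\lambda_j}$, or $\mu+1$ if there is none. Then $\lambda=\lambda_0\le\dots\le\lambda_k=\mu+1$, so $\lambda_j-\lambda_{j-1}\ge(\mu-\lambda+1)/n$ for some $j$. Pass to the triple $(a^{j-1},\lambda_{j-1},\lambda_j-1)$. Since $a^j\notin E_{\lambda_j-1}$, the $j$th factor of its volume is at most $d_j$. The other factors have not increased.

By (2.1), we have divided the volume by at least $Q$, while dividing the original length by at most $2n$. Starting from $(b,0,\Lambda)$ we can do this $J$ times. This is impossible, because $Q^J>(r+1)^n$. Claim 1 follows.

Call a finite sequence of nonempty down-sets of $\{0,\dots,r\}^n$ a *strict layering of size $r$* if it is a layering and no point is maximal in three consecutive terms. For $N\subset\{1,\dots,n\}$, call it *$N$-decreasing* if the sets
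$$\{z\in K_t: z_i=0\text{ for } i\notin N\}$$
are nonincreasing in $t$. Let $T_k(r)$ be the supremum of the number of terms of a strict layering of size $r$ which is $N$-decreasing for some $k$-element set $N$. Then $T(r):=T_0(r)$ refers to all strict layerings.

Clearly $T_k(0)=2$. Moreover,
$$T_n(r)\le2(nr+1). \tag{2.2}$$
Indeed, for decreasing $K_t$ the number $\max\{|z|:z\in K_t\}$ is nonincreasing. If it were the same for three consecutive terms, a maximizer in the last of them would be a maximal point of all three.

If $a\in K_t$ for all $t$ in an interval $I$, then the sets $\{z\ge0:a+z\in K_t\}$, $t\in I$, again form a strict layering. We call it the *link* of $a$ on $I$.

*Claim 2. For $k<n$ and integers $r\ge1$, $M\ge2$,*
$$T_k(r)\le nM\Lambda(r)\bigl(T_k(\lfloor r/M\rfloor)+nT_{k+1}(r)\bigr).$$

Denote the last factor by $\ell$; we may assume that it is finite. Suppose that $K_0,\dots,K_{nM\Lambda\ell}$ is a strict $N$-decreasing layering of size $r$, where $N$ consists of the last $k$ indices. Write points as $(p,q)$, with $q$ the part indexed by $N$. The sets $D_t=\{q:(0,q)\in K_t\}$ are nonincreasing.

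Put $s_i=i\Lambda\ell$. We define $b_i\in D_{s_i}$ backwards, beginning with $b_{nM}=0$. Given $b_i$, apply Claim 1 to $E_\lambda=D_{s_i-\lambda\ell}$ and $b=b_i$, and let $b_{i-1}$ be the resulting point $m$. Put
$$\pi_i=\max\{|p|:(p,b_i)\in K_t\text{ for some } t\le s_i\}.$$
Since $b_i\le b_{i-1}$, we have $\pi_{i-1}\le\pi_i$. The sum over $i$ of
$$(|b_{i-1}|-|b_i|)+(\pi_i-\pi_{i-1}) \tag{2.3}$$
is at most $kr+(n-k)r=nr$. Fix an $i$ for which (2.3) is at most $r/M$.

For this $i$, Claim 1 gave points $b_i\le a\le m=b_{i-1}$ and an interval $I\subset[s_{i-1},s_i]$ of $\ell+1$ indices such that
$$a\in D_t,\qquad D_t\cap{\uparrow}a\subset{\downarrow}m\qquad(t\in I). \tag{2.4}$$
Choose $p$ with $|p|=\pi_{i-1}$ and $(p,m)\in K_t$ for some $t\le s_{i-1}$. The layering property shows that
$$\text{if } z\le(p,m),\text{ then }\{t\in I:z\in K_t\}\text{ is an initial segment of } I. \tag{2.5}$$

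Let $p^j$ be $p$ with its first $j$ coordinates replaced by $0$. Thus $p^0=p$ and $p^{n-k}=0$. Let $I_j$ consist of those $t\in I$ for which $j$ is the least index with $(p^j,a)\in K_t$. By (2.4) and (2.5), the sets $I_0,\dots,I_{n-k}$ are intervals, possibly empty, which partition $I$.

Let $t\in I_0$ and $(p',q)\in K_t\cap{\uparrow}(p,a)$. Then $b_i\le a\le q\le m$ by (2.4). Also $(p',b_i)\in K_t$, so $|p'|\le\pi_i$. Hence the link of $(p,a)$ on $I_0$ has size $\lfloor r/M\rfloor$. It is $N$-decreasing by (2.5). So $I_0$ has at most $T_k(\lfloor r/M\rfloor)$ elements.

Now let $j\ge1$ and $t\in I_j$. Suppose that $z\in K_t\cap{\uparrow}(p^j,a)$ agrees with $(p^j,a)$ outside $N\cup\{j\}$. Since $(p^{j-1},a)\notin K_t$, we have $z_j<p_j$. Together with (2.4) this gives $z\le(p,m)$. By (2.5), the link of $(p^j,a)$ on $I_j$ is $(N\cup\{j\})$-decreasing. So $I_j$ has at most $T_{k+1}(r)$ elements.

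Thus $I$ has at most $\ell$ elements. This contradiction proves Claim 2.

*Claim 3. For $R\ge2$ we have $T(R)\le R\exp(C(\log R)^{3/4})$.*

Put
$$\tau_k=\max_{1\le r\le R}\frac{T_k(r)}r,\qquad A=n\max_{1\le r\le R}\Lambda(r),\qquad M=\lceil \exp((\log R)^{3/4})\rceil.$$
Note that $\tau_k\ge2$. Fix $k<n$, and let $c_j$ be the maximum of $T_k(r)/r$ over $1\le r\le R$ with $r<M^j$. Claim 2 gives
$$c_1\le(n+1)AM\tau_{k+1},\qquad c_{j+1}\le Ac_j+nAM\tau_{k+1}.$$
By induction, $c_j\le(A+1)^j(n+1)M\tau_{k+1}$. Take $j=\lfloor(\log R)^{1/4}\rfloor+1$, so that $M^j>R$. Since $\log(A+1)\le C\sqrt{\log R}$, we obtain
$$\tau_k\le\tau_{k+1}\exp(C(\log R)^{3/4}).$$
Claim 3 now follows from (2.2).

We turn to (a), assuming $\Phi(u)\ne\Phi(v)$. The set $Z=\Phi(C_{\{u,v\}})$ is compact, and by (J) every $Z\cap{\uparrow}a$ is connected. After a translation and a dilation, $Z\subset[0,1]^n$. Put
$$r_k=k+2,\qquad N_k=T(r_k)+1,\qquad\rho_0=1,\qquad\rho_{k+1}=\rho_k/r_k.$$

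Fix $m\ge1$. Round all points of $Z$ down to the grid $\rho_m\mathbb Z^n$, and call the resulting set $V$. Join two points of $V$ by an edge if their distance is at most $\rho_m$. Every $V\cap{\uparrow}a$ induces a connected graph. Indeed, it is the image of $Z\cap{\uparrow}a'$, where $a'$ is $a$ rounded up to the grid, and points with distinct nonadjacent images are more than $\rho_m$ apart.

An *$m$-walk* is a walk with at most three edges. For $k<m$, a *$k$-walk* is a walk of diameter at most $3\rho_k$ which is a concatenation of at most $N_k$ $(k+1)$-walks. Single edges are $k$-walks, and so are subwalks of $k$-walks.

*Claim 4. Let $0\le k\le m$. Suppose that $W=V\cap{\uparrow}a$ is partitioned into $W^-,W^0,W^+$, where $W^-$ and $W^+$ are nonempty and $W^0\subset a+[0,\rho_k]^n$. Then some $k$-walk in $W$ leads from $W^-$ to $W^+$.*

For $k=m$ any two points of $W^0$ are adjacent, so a shortest walk from $W^-$ to $W^+$ has at most three edges.

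Let $k<m$ and assume the claim for $k+1$. For $z\in W$, let $\psi(z)$ be the least number of $(k+1)$-walks in $W$ needed to reach $z$ from $W^-$. Along an edge, $\psi$ changes by at most $1$. Let $D$ be the minimum of $\psi$ on $W^+$. For $0<t<D$ put
$$K_t=\{\zeta\in\mathbb Z_{\ge0}^n:\ \psi\text{ takes the value } t\text{ on } V\cap{\uparrow}(a+\rho_{k+1}\zeta)\}.$$
The set $\{\psi=t\}$ is nonempty and lies in $W^0$. Hence $K_t$ is a nonempty down-set of $\{0,\dots,r_k\}^n$. The connectedness of the induced graphs shows that $(K_t)$ is a layering.

This layering is strict. Suppose that $\zeta$ is maximal in $K_{t-1}$, $K_t$ and $K_{t+1}$. Put $a'=a+\rho_{k+1}\zeta$ and partition $V\cap{\uparrow}a'$ according as $\psi<t$, $\psi=t$ or $\psi>t$. The outer parts are nonempty. The middle part lies in $a'+[0,\rho_{k+1}]^n$, because $\zeta$ is maximal in $K_t$. By induction, a single $(k+1)$-walk leads from $\{\psi\le t-1\}$ to $\{\psi\ge t+1\}$, contrary to the definition of $\psi$.

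Consequently $D\le T(r_k)+1=N_k$. Take a concatenation of $D$ $(k+1)$-walks from $W^-$ to $W^+$, and pass to a subwalk from $W^-$ to $W^+$ whose inner vertices lie in $W^0$. Its diameter is at most $\rho_k+2\rho_m\le3\rho_k$. This proves Claim 4.

*Claim 5. Assertions* (a) *and* (b) *hold.*

For large $m$ the two given points of $Z$ have distinct roundings. Claim 4 with $a=0$ and $k=0$ joins these by a $0$-walk. Insert trivial walks so that each $k$-walk in its decomposition has exactly $N_k$ parts. Parametrize the corresponding polygon $\gamma_m$ on $[0,1]$ so that each $k$-walk takes time $\delta_k=(N_0\cdots N_{k-1})^{-1}$. Then
$$\|\gamma_m(s)-\gamma_m(t)\|\le6\rho_k\qquad\text{if } |s-t|\le\delta_k,\ k\le m.$$
The polygon lies within $2\rho_m$ of $Z$. By the Arzelà–Ascoli theorem, a subsequence converges to a path in $Z$ which has the required ends and satisfies this inequality for all $k$. Claim 3 gives
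$$\log(1/\delta_{k+1})=\sum_{j\le k}\log N_j\le(1+o(1))\log(1/\rho_k).$$
Hence $\rho_k/\delta_{k+1}^{\alpha}$ is bounded for each $\alpha<1$, and the path is almost Lipschitz. This is (a).

For (b), choose $x_1,\dots,x_n$ so that the functions $f(x_i,\cdot)$ span all payoffs. Then $\Phi$ is injective, hence a homeomorphism of $Y$ onto its image. Pull back the path of (a). Every payoff along it is a linear combination of almost Lipschitz functions. $\square$

## 3. Failure of rectifiability

The next theorem shows that the range $\alpha<1$ in Theorem 2.1 is exact. Its function satisfies all four conditions of [16, Theorem 2.1].

**Theorem 3.1.** *There are compact sets $X,Y\subset R^5$ and points $u,v\in Y$ such that, for $f(x,y)=\langle x,y\rangle$:*

(i) *$f$ satisfies* (J), *and every set $Y\cap{\uparrow}c$, $c\in R^5$, is connected;*

(ii) *every intersection of sets $\{x\in X:f(x,y)<c\}$, $y\in Y$, $c\in R$, is connected;*

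(iii) *$X$ contains the unit vectors, and no path from $u$ to $v$ in $Y$ is rectifiable.*

Proof. We first construct layerings in $R^4$ whose maximal points all move fast, although the layering as a whole moves slowly.

One observation will be used repeatedly. Let $(K_t)$ be a layering on an interval. On each of a family of nonoverlapping compact intervals $J$, replace it by a layering $K'_t\subset K_t$ with equality at both ends of $J$. Then the result is a layering. Indeed, a point belonging to the new sets at times $s<s'$ belongs to the old sets throughout $[s,s']$. So it belongs to the new sets at both ends of each nonempty $J\cap[s,s']$, and hence throughout.

A *model of velocity* $\omega\in R^4$ is a layering $(K_t)_{0\le t\le1}$ with the following properties.

- Each $K_t$ is a finite nonempty union of sets ${\downarrow}z$. It is contained in ${\downarrow}(t\omega)$, with equality for $t=0$ and $t=1$.
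- The distances from $t\omega$ to the points of ${\downarrow}(t\omega)\setminus K_t$ are bounded uniformly in $t$. The least nonnegative bound is the *width*.
- Almost every $t$ is *regular*. This means that for $s$ near $t$ we have $\operatorname{Max}K_s=\{\gamma_1(s),\dots,\gamma_m(s)\}$, where the $\gamma_l$ are affine and take distinct values. We call the $\gamma_l$ *tracks*.

The distance from a maximal point of $K_t$ to $t\omega$ is at most the width. The *speed* of a model is the infimum of $\|\gamma'\|$ over all its tracks. Let $F(\omega)$ be the supremum of the speeds of models of velocity $\omega$. The model ${\downarrow}(t\omega)$ shows that $F(\omega)\ge\|\omega\|$, and dilation shows that $F$ is positively homogeneous.

If $\gamma$ is affine with velocity $\omega$, the *copy* of a model along $\gamma$ on $[s,s+\delta]$ is $\gamma(s)+\delta K_{(t-s)/\delta}$. It has the same speed and $\delta$ times the width. By placing copies on consecutive short intervals, we can follow $\gamma$ over any compact interval with arbitrarily small width.

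*Claim 1. If a model of velocity $\omega$ has $F(\gamma')\ge S$ for all its tracks $\gamma$, then $F(\omega)\ge S$.*

Let $S'<S$. The regular times form an open set, and distinct maximal points are incomparable. So this set is a countable union of nonoverlapping compact intervals $J$, each having tracks $\gamma_1,\dots,\gamma_m$ and a number $\delta\in(0,1)$ such that
$$\gamma_l(t)-\delta\mathbf 1\not\le\gamma_{l'}(t')\qquad(l\ne l',\ t,t'\in J). \tag{3.1}$$
Follow each $\gamma_l$ over $J$ by copies of a model of speed at least $S'$. This gives a layering $K^l_t\subset{\downarrow}\gamma_l(t)$, whose width we take below $\delta$. On $J$, replace $K_t$ by $K'_t=\bigcup_lK_t^l$.

Suppose that $z\in K_t\setminus K'_t$ for some $t\in J$. Then $z$ lies within $\delta$ of some $\gamma_l(t)$. By (3.1) it is below no other track at any time of $J$. So on $J$ it belongs to $K'$ exactly when it belongs to $K^l$. All other points are unaffected. Hence $K'$ is a layering on $J$.

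By (3.1) again, $\operatorname{Max}K'_t$ is the disjoint union of the sets $\operatorname{Max}K^l_t$. Making the replacement on every $J$ therefore gives a model of velocity $\omega$ and speed at least $S'$. Claim 1 is proved.

Put $w=(1,1,-1,-1)$. Call $\omega$ *proper* if $\omega_1,\omega_2>0$ and $\omega_3,\omega_4<0$, and then put
$$\Psi(\omega)=(\omega_1\omega_2\omega_3\omega_4)^{1/4}.$$

*Claim 2. For every $V\ge1$ there are $\eta>0$ and a model of velocity $w$ in which every track $\gamma$ either has $\|\gamma'\|\ge V$, or has a proper velocity with $\Psi(\gamma')\ge1+\eta$.*

There will be two pairs of principal tracks. Each pair outruns $tw$ while it is maximal, and falls back only while it is hidden below the other pair. The use of two disjoint matchings below was suggested by the disjoint covering designs of [4].

Put $\lambda=2V+4$, $H=2\lambda+1$ and $T=1400H^2$. We work on $[0,7T]$, and divide time and space by $7T$ at the end. Define continuous functions, affine on each *stage* $[(k-1)T,kT]$, $k=1,\dots,7$, by the following table.

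| $t/T$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $g$ | 0 | $H$ | $H$ | $H$ | $H$ | 1 | 0 | 0 |
| $h$ | 0 | 0 | 1 | $H$ | $H$ | $H$ | $H$ | 0 |
| $a$ | 0 | 0 | 1 | 1 | 0 | 0 | 0 | 0 |
| $b$ | 0 | 0 | 0 | 0 | 1 | 1 | 0 | 0 |
| $\kappa$ | 0 | 0 | 0 | 0 | 1 | 1 | 1 | 1 |

Thus $a\le h$ and $b\le g$. Also $g=H$ whenever $a>0$, and $h=H$ whenever $b>0$. Put
$$e=h-g-\kappa+\frac t{7T},\qquad p=t+\tfrac12\min(e,0),\qquad q=-t-\tfrac12\max(e,0).$$
Then $p\le t$ and $q\le-t$, with equality at $0$ and $7T$, and $2p-2q=4t+e$. The slopes of
$$p,\quad p-a,\quad p-h,\quad -q,\quad b-q,\quad g-q \tag{3.2}$$
differ from $1$ by at most $3H/T$.

Let $k$ range over a fixed finite set of integers containing all values of $\lceil p\rceil$ and $\lceil q\rceil$. Put
$$\theta_k=q-H+\lambda(p-k+1),\qquad\sigma_k=p-H+\lambda(q-k+1).$$
The slopes of $\theta_k$ are at least $\lambda/2-2=V$, and those of $\sigma_k$ are at most $-V$.

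In what follows $\{i,i'\}=\{1,2\}$ and $\{j,j'\}=\{3,4\}$. The pairs $(1,3),(2,4)$ are called *matched*, and $(1,4),(2,3)$ *unmatched*. Let $B_t$ be the set of $z\in R^4$ satisfying

(B1) $z_1,z_2\le p$ and $\min(z_1,z_2)\le p-h$;

(B2) for each unmatched $(i,j)$, either $z_i\le p-a$, or there is a $k$ with $z_i\le k$ and $z_j\le\theta_k$.

Let $U_t$ be the set of $z\in R^4$ satisfying

(U1) $z_3,z_4\le q$ and $\min(z_3,z_4)\le q-g$;

(U2) for each matched $(i,j)$, either $z_j\le q-b$, or there is a $k$ with $z_j\le k$ and $z_i\le\sigma_k$.

The sets $B_t$ increase and the sets $U_t$ decrease. Their intersection lies in ${\downarrow}(tw)$, with equality at $0$ and $7T$.

Define four points $z^{ij}$ by $z_{i'}=p-h$, $z_{j'}=q-g$ and
$$(z_i,z_j)=\begin{cases}(p,\ q-b)&\text{if }(i,j)\text{ is matched},\\(p-a,\ q)&\text{if }(i,j)\text{ is unmatched}.\end{cases}$$
They satisfy (B1) and (U1). If $a=0$, then (B2) follows from (B1). If $a>0$, then for each unmatched $(i,j)$, each of the four points has $z_i\le p-a$ or $z_j\le q-H\le\theta_{\lceil p\rceil}$. So (B2) holds. The verification of (U2) is symmetric. Hence all four points lie in $B_t\cap U_t$.

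Let $z$ be a maximal point of $B_t\cap U_t$. Choose $i,j$ with $z_{i'}\le p-h$ and $z_{j'}\le q-g$. Suppose first that $(i,j)$ is unmatched. If $z_i\le p-a$, then $z\le z^{ij}$, so $z=z^{ij}$. Otherwise (B2) supplies $k\ge z_i>p-1$ with
$$z_j\le\theta_k<q-H+2\lambda=q-1\le q-b.$$
Raising $z_j$ to $\theta_k$ then preserves all four conditions, so $z_j=\theta_k$. If $(i,j)$ is matched, the symmetric argument gives $z=z^{ij}$ or $z_i=\sigma_k$.

Next we compute the velocities of the points $z^{ij}$. The value of $z_1+z_2-z_3-z_4$ is
$$4t+\frac t{7T}+b-\kappa\ \text{ at a matched point},\qquad 4t+\frac t{7T}-a-\kappa\ \text{ at an unmatched point}.$$
Here $b-\kappa$ is constant on every stage except the sixth, and $a+\kappa$ on every stage except the second. Inside the sixth stage $b=g>0$ and $a=0$, so a matched point $z^{ij}$ is below the different point $z^{ij'}$. Inside the second stage $a=h>0$ and $b=0$, so an unmatched point $z^{ij}$ is below the different point $z^{i'j}$.

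Consider an interval on which $z^{ij}$ is affine and maximal. Its velocity there is proper. By the above and (3.2), the absolute values of the components are $1+\xi_l$, where $\sum\xi_l=1/(7T)$ and $|\xi_l|\le3H/T$. Their product is at least
$$1+\frac1{7T}-11\Bigl(\frac{3H}T\Bigr)^2\ge1+\frac1{14T}=:(1+\eta)^4.$$

It remains to make the width finite. Put $\varphi_\pm(t)=-\beta\pm Vt$. Choose $\beta$ so large that, on $[0,7T]$, both functions stay below $-7T$ and below all the bounds on coordinates in (B1), (B2), (U1) and (U2). Define
$$K_t={\downarrow}(tw)\cap\bigl(B_t\cup\{z:\min_lz_l\le\varphi_+\}\bigr)\cap\bigl(U_t\cup\{z:\min_lz_l\le\varphi_-\}\bigr).$$
This is an intersection of three layerings, hence a layering. It has finite width and the required end values.

Let $z\in\operatorname{Max}K_t$. If $\min_lz_l>\varphi_+$, then $z$ is maximal in $B_t\cap U_t$. Otherwise a least coordinate of $z$ equals $\varphi_+$ or $\varphi_-$, since in any other case it could be raised slightly within $K_t$.

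Finally, $K_t$ is formed by finitely many unions and intersections from sets ${\downarrow}\gamma(t)$ with $\gamma$ piecewise affine. It is therefore a finite union of such sets, and all but finitely many times are regular. On some nondegenerate interval, each track either coincides with a point $z^{ij}$, or has a coordinate coinciding with one of $\theta_k,\sigma_k,\varphi_\pm$. This proves Claim 2.

*Claim 3. $F(w)=\infty$.*

Let $S$ be the infimum of $F(\omega)/\Psi(\omega)$ over proper $\omega$. Then $S\ge1$. Suppose that $S<\infty$, and take the model and the number $\eta$ of Claim 2 for $V=(2S)^4$.

Let $\omega$ be proper with $\Psi(\omega)=1$. If $\|\omega\|\ge2S$, then $F(\omega)\ge2S$. Otherwise $|\omega_l|\ge(2S)^{-3}$ for all $l$. In this case multiply the $l$th coordinate in the model by $|\omega_l|$, obtaining a model of velocity $\omega$. Each of its tracks either has $F(\gamma')\ge\|\gamma'\|\ge2S$, or has $F(\gamma')\ge S\Psi(\gamma')\ge(1+\eta)S$.

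By Claim 1, $F(\omega)\ge S\min(2,1+\eta)$ in both cases. As $\eta$ does not depend on $\omega$, this contradicts the definition of $S$. Hence $S=\infty$, and Claim 3 follows.

*Claim 4. There are a layering $(K_t)_{0\le t\le1}$ and times $0=t_0<t_1<\cdots\to1$ such that*
$$\sum_k\operatorname{dist}(\operatorname{Max}K_{t_k},\operatorname{Max}K_{t_{k+1}})=\infty. \tag{3.3}$$
*Moreover, each $K_t$ is a finite union of sets ${\downarrow}z$ with $-2\cdot\mathbf 1\le z\le tw$, and $K_0={\downarrow}0$, $K_1={\downarrow}w$.*

On $J_m=[1-2^{-m},1-2^{-m-1}]$, $m\ge0$, follow $tw$ with speed at least $2^{m+2}$ and width at most $1$. This is possible by Claim 3. Put $K_1={\downarrow}w$.

Choose finitely many disjoint compact intervals in $J_m$, of total length at least $2^{-m-2}$, on each of which the maximal points form distinct affine tracks. If $t,t'$ are sufficiently close points of one of these intervals, then
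$$\operatorname{dist}(\operatorname{Max}K_t,\operatorname{Max}K_{t'})\ge2^{m+2}|t-t'|.$$
So a suitable finite partition of $J_m$ contributes at least $1$ to (3.3). This proves Claim 4.

Now put $L_k=K_{t_k}\cap{\uparrow}(-2\cdot\mathbf 1)$ and $L_\infty=K_1\cap{\uparrow}(-2\cdot\mathbf 1)$. Define subsets of $R\times R^4$ by
$$Y_k=(\{t_k,t_{k+1}\}\times L_k)\cup([t_k,t_{k+1}]\times\operatorname{Max}L_k),$$
$$Y_\infty=\{1\}\times L_\infty,\qquad Y=Y_\infty\cup\bigcup_{k\ge0}Y_k.$$
The set $Y$ is compact, because $L_k\subset{\downarrow}(t_kw)$.

Let $O={\uparrow}(s,c)$ be an orthant, where we may assume $c\ge-2\cdot\mathbf 1$. The set $Y_k\cap O$ is nonempty exactly when $t_{k+1}\ge s$ and $c\in L_k$. It is then connected: $L_k\cap{\uparrow}c$ is star-shaped about $c$ and contains a maximal point of $L_k$, and each horizontal segment meeting $O$ reaches the level $t_{k+1}$ within $O$. The set $Y_\infty\cap O$ is convex.

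By the layering property, the indices $k\in\{0,1,\dots,\infty\}$ with $Y_k\cap O\ne\emptyset$ form an interval. Consecutive nonempty pieces share the point $(t_{k+1},c)$. If the interval contains both $\infty$ and a finite index, these points converge to $(1,c)\in Y_\infty\cap O$. Hence $Y\cap O$ is connected.

Let $u=(0,0)$ and $v=(1,w)$. The first coordinate of any path from $u$ to $v$ attains the values $(t_k+t_{k+1})/2$, and the first times at which it does so are increasing in $k$. At the $k$th of these times, the other four coordinates form a point of $\operatorname{Max}L_k=\operatorname{Max}K_{t_k}$. By (3.3) the path has infinite length.

Finally, translate $Y$ into the nonnegative orthant, and let $X$ be the union of the five segments $[0,\varepsilon_l]$. Every intersection of sets $B_c^x$ is empty or of the form $Y\cap O$, which gives (i). Each set $\{x\in X:\langle x,y\rangle<c\}$ is empty or star-shaped about $0$, which gives (ii). Assertion (iii) was proved above. $\square$

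## 4. Some applications

### I) Paths to optimal strategies

**Theorem 4.1.** *Under the assumptions of Theorem 2.1*(b), *any two points of an intersection of sets $B_c^x$ are joined within it by a path with almost Lipschitz payoffs. In particular, let $G(y)=\inf_xf(x,y)$. Then every $u\in Y$ is joined to every maximizer of $G$ by such a path, along which $G\ge G(u)$.*

Proof. An intersection of sets $B_c^x$ which contains $u$ and $v$ contains $C_{\{u,v\}}$. On this segment $G\ge\min(G(u),G(v))$. Apply Theorem 2.1(b). $\square$

*Remark.* The image of an almost Lipschitz path has Hausdorff dimension at most $1$, and it contains an arc joining its ends if these are distinct. So, when $Y$ is identified with $\Phi(Y)$, the $W$-space in Theorem 4.1 becomes an interval space in the sense of [14] whose nondegenerate intervals are arcs of dimension $1$.

### II) Reduction to convexity

**Theorem 4.2.** *Let $f,Y,u,v$ be as in Theorem 3.1. No path from $u$ to $v$ can be divided into finitely many parts on which all payoffs are quasiconcave. Moreover, there is no continuous map $\chi$ of a convex subset of a topological vector space onto $Y$ such that, on every straight segment, each $f(x,\chi(\cdot))$ is quasiconcave or Lipschitz.*

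Proof. A continuous function on a compact interval which is quasiconcave or Lipschitz has bounded variation. The five coordinates are among the payoffs. So either supposition would give a rectifiable path from $u$ to $v$. $\square$

### III) A diameter problem

Let $\Delta_n(r)$ be the largest diameter of a graph with vertex set $V\subset\{0,\dots,r\}^n$ in which every $V\cap{\uparrow}a$ induces a connected subgraph.

A *connected layer family* of degree $d$ in $n$ variables is a sequence of disjoint nonempty sets of monomials of degree $d$ such that, for every monomial, the layers containing a multiple of it are consecutive (see [12]).

**Theorem 4.3.** *For every $n$ there is a constant $C$ such that, for $r,d\ge2$:*

(a) *a connected layer family of degree $d$ in $n$ variables has at most $d\exp(C(\log d)^{3/4})$ layers;*

(b) *$\Delta_n(r)\le r\exp(C(\log r)^{3/4})$.*

*On the other hand, $\Delta_n(r)/r\to\infty$ as $r\to\infty$ for every $n\ge5$.*

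Proof. In (a), take the down-sets generated by the exponent vectors of the layers. In (b), take the down-sets generated by the sets of vertices at distance $0,1,2,\dots$ from a fixed vertex. In both cases we obtain a layering. It is strict, because the generating sets are disjoint. Claim 3 of Section 2 gives the two bounds.

For the last assertion it suffices to take $n=5$. Scale the set $Y$ of Theorem 3.1 into $[0,1]^5$. Let $V=\{\lfloor ry\rfloor:y\in Y\}$, and join points at distance at most $1$. As in Section 2, every orthant induces a connected subgraph. Suppose that $\Delta_5(r)/r$ is bounded along a sequence $r\to\infty$. Then there are polygons of bounded length, lying within $2/r$ of $Y$, whose ends tend to $u$ and $v$. Parametrized at constant speed, a subsequence converges to a rectifiable path from $u$ to $v$ in $Y$. This contradicts Theorem 3.1. $\square$

*Remark.* The layers $\{x_1^{d-t}x_2^t\}$, $0\le t\le d$, show that the exponent $1$ in (a) is optimal for $n\ge2$. The vertices in our superlinear examples do not have a constant coordinate sum, so we do not decide whether (a) can be improved to $O(d)$ for fixed $n$. We also do not determine the least rank at which rectifiability can fail; Theorem 3.1 shows that it is at most five.
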